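# The Negative Log-Likelihood of Two-Parent Bayesian Networks Is NP-Hard to Approximate Within $n^{1-\epsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of fitting a Bayesian network with at most two parents per node to data on $n$ binary variables. The network with no edges always has negative log-likelihood within a factor $n$ of optimal. We show that achieving a factor $n^{1-\epsilon}$ is NP-hard for every fixed $\epsilon>0$, even if the learner may use $O(\log n)$ parents per node. The difficulty persists when the data is generated by a two-parent network: unless RP = NP, no polynomial-time learner that outputs a network with explicit probability tables can guarantee Kullback-Leibler divergence $n^{1-\epsilon}$, or total variation distance $1/3$.

## 1 Introduction

The maximum-likelihood probabilistic net with one parent per node can be found efficiently (Chow and Liu, 1968), whereas structure learning with two parents is NP-hard (Chickering, 1996). Dasgupta (1999) pointed out that this leaves room for algorithms which come provably close to the best log-likelihood, and asked whether they exist. For polytrees he showed that the Chow-Liu tree is within a logarithmic factor of optimal, and within a factor of two if all variables have the same entropy. He also showed that some constant factor is NP-hard to achieve for two-parent polytrees. In this paper we answer his question for general nets of bounded indegree.

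Let $D$ be a distribution over binary variables $X_1,\dots,X_n$, for instance the empirical distribution of a sample. A *net* is a directed acyclic graph $G$ on these variables, together with a conditional distribution for each $X_i$ given its parents $\Pi_i$. It is a *$k$-net* if no variable has more than $k$ parents. With the best choice of conditional distributions, the negative log-likelihood per sample is

$$\mathrm{cost}(G)=\sum_{i=1}^n H(X_i\mid \Pi_i).$$

Entropies are taken under $D$, and logarithms are base two. Our problem is

*BN($k$): Given a list of samples, find a $k$-net of minimum cost.*

We show that for every fixed $k\ge2$ and $\epsilon>0$, it is NP-hard to approximate BN($k$) within a factor $n^{1-\epsilon}$. The exponent is optimal, since the empty graph achieves a factor $n$.

The natural ways of relaxing the problem do not help. The same factor is NP-hard if the learner gets $c\log n$ parents per node, for any constant $c$, and competes only against 2-nets. Assuming RP $\ne$ NP, it is also out of reach for the BIC, K2 and BDeu scores, written as costs, with no limit on indegree. Finally, the hard distributions are represented *exactly* by 2-nets. So, again assuming RP $\ne$ NP, 2-nets cannot be learned in polynomial time by any algorithm that outputs a net with explicit tables. Polynomially many samples are known to suffice for this task (Höffgen, 1993; Brustle, Cai and Daskalakis, 2020), and Bhattacharyya, Gayen, Price and Vinodchandran (2021) list efficient learning of bounded-degree nets as an open problem. Our negative answer is for bounded indegree, with no ordering of the variables supplied.

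Earlier hardness results leave much more room for approximation. Chickering, Heckerman and Meek (2004) showed that exact structure learning stays NP-hard in the large-sample limit. Bhattacharyya, Choo, Gayen and Myrisiotis (2025) extended this to the case where a net with a given number of parameters is promised to exist. Srebro (2001) ruled out constant additive error for Markov networks of bounded treewidth. There are also algorithms that approximate the *gain* in score over the empty graph (Srebro, 2001; Ziegler, 2008; Harviainen, Sommer and Sorge, 2026). These are compatible with our result, because a net of cost $n/2$ can capture half the gain of a net of cost $n^{\epsilon}$.

Our proof passes through two combinatorial problems: finding a smallest input accepted by a monotone circuit, and finding a smallest set from which given implications derive everything. The NP-hardness results we know for these give subpolynomial factors, such as $2^{\log^{1-o(1)}n}$ (Dinur and Safra, 2004). For the closely related problem of target set selection (Chen, 2009), Charikar, Naamad and Wirth (2016) obtained polynomial factors from a conjecture about planted dense subgraphs. Umans (1999) used dispersers to obtain polynomial factors for circuits which compute a monotone function but may contain negations.

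We encode assignments in the spirit of Umans, and decode them without negations, one bit at a time, in a hash table. Hashing was used to remove negations by Marx (2013), in a parameterized setting. We then enlarge the gap using the line percolation process of Balister, Bollobás, Lee and Narayanan (2018), and finally turn implications into parities. The PCP theorem is not needed.

## 2 An approximation algorithm

The algorithm to beat ignores the data.

**Theorem 1.** *The cost of the empty graph is at most $n$ times the cost of any net.*

*Proof.* By the chain rule, every net has cost at least $H(D)\ge\max_i H(X_i)$. The empty graph has cost $\sum_i H(X_i)$. ∎

We will work with distributions for which costs are easy to compute.

**Definition.** *A distribution is* linear *if each $X_i$ is a given linear form, over $\mathbb F_2$, in some independent fair coins. In a net for such a distribution, a variable is* fresh *if its form is not in the span of its parents' forms.*

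A fresh variable is a fair coin independent of its parents, and every other variable is determined by its parents. So *the cost of a net is its number of fresh variables.* This number can be found by Gaussian elimination.

**Example 1.** Take all $n=2^h-1$ nonzero forms in $h$ coins. They are pairwise independent, so every 1-net has cost $n$. But each form involving two or more coins is the sum of two shorter ones, so some 2-net has cost $h=\log(n+1)$. ∎

Here the good net is easy to find. Our task is to hide it.

## 3 A hardness result

**Theorem 2.** *Fix $0<\epsilon\le1/4$. There is a deterministic polynomial-time algorithm which turns a 3CNF formula $\phi$ into a linear distribution $D$ on $n$ variables, each a fair coin, such that $H(D)\le n^\epsilon$ and:*

*(a) if $\phi$ is satisfiable, some 2-net represents $D$ exactly, and so has cost at most $n^\epsilon$;*

*(b) if $\phi$ is unsatisfiable, every net of indegree at most $n^{\epsilon/5}$ has cost at least $n^{1-\epsilon}$.*

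All the variables have the same entropy, so these are instances on which the best *polytree* can be approximated within a factor of two.

The proof has three stages. Throughout, $\phi$ has $\ell$ variables and $O(\ell^3)$ clauses. By adding unused variables, we may assume $\ell$ exceeds any given constant.

### 3.1 A gap for monotone circuits

A *monotone circuit* consists of AND and OR gates, each reading two distinct wires, and has no constants. We identify an input with the set of input wires that are on.

We need the following unbalanced expanders.

**Fact** (Guruswami, Umans and Vadhan, 2009). *Fix $0<\alpha\le1$. For all $\ell$ and $2\le B\le2^\ell$ there is a polynomial-time computable function $h:\{0,1\}^\ell\times[\Delta]\to[r]$, with*

$$2\le\Delta=O\big((\ell\log B)^{1+1/\alpha}\big),\qquad r\le\Delta^2B^{1+\alpha},$$

*such that $|h(W\times[\Delta])|\ge\Delta|W|/2$ for every set $W$ of at most $B$ strings.*

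**Lemma 3.** *Fix $0<\alpha\le 1$. From $\phi$ one can compute in polynomial time an integer $B\ge\ell$ and a monotone circuit $C$ whose $M$ input wires are divided into $K$ nonempty groups, where*

$$K\le B^\alpha,\qquad B\le M\le B^{1+2\alpha}.$$

*If $\phi$ is satisfiable, $C$ accepts an input containing exactly one wire from each group. Otherwise $C$ rejects every input of size less than $B$.*

*Proof.* Let $B=\ell^{\lceil14/\alpha^2\rceil}$ and take $h$ as above. Since $\log B\le\ell$, we have $\ell\Delta^3=O(\ell^{7+6/\alpha})$, which is at most $B^\alpha$ for large $\ell$. Extend $h$ to shorter strings by padding them with zeros.

The input wires are the triples $(i,z,b)\in[\ell]\times[\Delta]\times[r]$, grouped by $(i,z)$. Thus $K=\ell\Delta$ and $M=\ell\Delta r$. Expansion forces $r\ge B$, so the stated bounds hold. For a string $u$ of length $i\ge 1$, put

$$\Gamma(u)=\{(i,z,h(u,z)):z\in[\Delta]\}.$$

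Given an input $I$, let $W_i$ be the set of strings of length $i$ all of whose nonempty prefixes $u$ satisfy $\Gamma(u)\subseteq I$. Any $B$ strings of the same length have at least $B$ distinct values of $h$ between them. Hence

$$|I|<B\quad\Longrightarrow\quad |W_i|<B\ \text{ for all } i. \tag{1}$$

The circuit will try to list $W_1,\dots,W_\ell$ in turn.

*Fingerprints.* Pick a prime $p$ with $\ell^2B^2<p\le2\ell^2B^2$. For $x\in\mathbb F_p$, define $f_x$ to be $0$ on the empty string, and let $f_x(uc)=xf_x(u)+c$ for each bit $c$. Two distinct strings of the same length $i\le\ell$ have equal fingerprints for fewer than $\ell$ values of $x$. We build one circuit $C_x$ for each $x$, and let $C$ be their AND. For the moment we allow constants.

*Registers.* The circuit $C_x$ has a register $(i,a)$ for each $0\le i\le\ell$ and $a\in\mathbb F_p$. It consists of a wire called *live* and wires $(j,c)$ for $j\in[i]$ and $c\in\{0,1\}$. The register *holds* a string $u$ if the wires that are on are exactly *live* and $(1,u_1),\dots,(i,u_i)$. It is *empty* if all its wires are off. Register $(0,0)$ holds the empty string, and the other registers at level $0$ are empty.

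A register holding $u$ supplies every bit of $u$ together with its negation. By De Morgan's laws, any polynomial-time predicate of $u$ can therefore be evaluated from the register using polynomially many AND and OR gates.

*Transitions.* For each register $(i-1,a)$ and bit $c$, compute

$$T=\mathit{live}\ \wedge\bigwedge_{z\in[\Delta]}\ \bigvee_{b\in[r]}\big(E_{z,b}\wedge\mathrm{input}(i,z,b)\big),$$

where $E_{z,b}$ evaluates the predicate "$h(uc,z)=b$" in the manner just described. Form a *message* by copying the register's wires, appending a wire $(i,c)$ that is on and a wire $(i,1-c)$ that is off, and taking the AND of every wire with $T$. If the register holds $u$, the message holds $uc$ when $\Gamma(uc)\subseteq I$, and is empty otherwise. An empty register gives an empty message.

Send this message to register $(i,xa+c)$. Each register is the wire-by-wire OR of the messages sent to it. Finally, the output of $C_x$ is the OR, over all registers at level $\ell$, of *live* AND the predicate "$u$ satisfies $\phi$". The whole construction has polynomial size.

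*The satisfiable case.* Let $w$ satisfy $\phi$, and let $I$ be the union of $\Gamma(u)$ over the nonempty prefixes $u$ of $w$. This has one wire from each group. Fix any $x$. By induction and monotonicity, for every prefix $u$ of $w$, all the wires needed to hold $u$ are on in register $(|u|,f_x(u))$. So every $C_x$ accepts.

*The unsatisfiable case.* Let $|I|<B$. By (1), fewer than $\ell\cdot B^2\cdot\ell<p$ values of $x$ cause a collision within some $W_i$. Fix an $x$ for which $f_x$ is injective on every $W_i$.

We claim that in $C_x$, each $u\in W_i$ is held by register $(i,f_x(u))$, and all other registers are empty. This is true at level $0$. If it is true at level $i-1$, the nonempty messages sent to level $i$ hold exactly the strings of $W_i$, and these go to distinct registers. The claim follows. No string in $W_\ell$ satisfies $\phi$, so $C_x$ rejects, and therefore $C$ does.

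To remove the constants, replace $1$ by the OR of all input wires and $0$ by their AND. This changes nothing when $0<|I|<M$, and the empty input is rejected. ∎

### 3.2 A better gap

Lemma 3 falls short in two respects. Its gap is nearly linear in the number of inputs, but small compared with the number of gates. Also, a learner may pay for any variable it likes, including one that represents the output gate. We address both problems by overlapping many copies of $C$.

**Definition.** *A* rule system *consists of colored nodes and rules $(a,b\to v)$, where $a,b,v$ are distinct nodes and $a$ has the same color as $v$. Its* size *is the number of nodes plus the number of rules. A set of nodes is* closed *if, for every rule $(a,b\to v)$, it contains $v$ whenever it contains $a$ and $b$. A set* generates *the system if its only closed superset is the set of all nodes.*

The colors will be used in the next stage, to make the 2-net in Theorem 2(a) exact.

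**Theorem 4.** *Fix $0<\eta<1$. From $\phi$ one can compute in polynomial time a rule system of size $N\ge\ell$ with at most $N^\eta$ colors. If $\phi$ is satisfiable, some generating set has exactly one node of each color. Otherwise every generating set has at least $N^{1-\eta}$ nodes.*

*Proof.* Apply Lemma 3 with $\alpha=\eta/4$, and number the input wires $1,\dots,M$. Let $s\ge M$ be the total number of wires, that is, of inputs and gates. Since $s$ is polynomial in $\ell\le B$, we can fix a constant $t$ such that $6ts\le B^{\alpha t}$ for all large $\ell$.

A *line* of the grid $[M]^t$ is obtained by fixing all coordinates but one. The free coordinate identifies the points of the line with the input wires of $C$. The nodes of our system are the grid points, a special node $o$, and a node $g_\Lambda$ for each line $\Lambda$ and wire $g$ of $C$. The color of a grid point is the $t$-tuple of groups to which its coordinates belong. All remaining nodes share one further color.

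Each line $\Lambda$ has these rules:

1. $(o,y\to g_\Lambda)$, if $y\in\Lambda$ corresponds to the input wire $g$.
2. $(g'_\Lambda,g''_\Lambda\to g_\Lambda)$, if $g=g'\wedge g''$.
3. $(o,g'_\Lambda\to g_\Lambda)$ and $(o,g''_\Lambda\to g_\Lambda)$, if $g=g'\vee g''$.
4. $(y,\mathit{out}_\Lambda\to y')$, for distinct $y,y'\in\Lambda$ of the same color, where *out* is the output wire.

So each line runs $C$ on its own points, and acceptance lets the line be filled in. The size satisfies

$$B^t\le N\le 1+M^t+tM^{t-1}(3s+M^2)\le6tsM^t\le B^{(1+3\alpha)t}.$$

The number of colors is $K^t+1\le N^\alpha+1\le N^\eta$.

Suppose $\phi$ is satisfiable, and let $S\subseteq[M]$ be an accepted input with one wire from each group. Then $\{o\}\cup S^t$ has one node of each color. Consider a closed set $F$ containing it, and suppose $[M]^j\times S^{t-j}\subseteq F$ for some $j<t$. Take a line $\Lambda$ in direction $j+1$ whose last $t-j-1$ coordinates lie in $S$. Its points corresponding to $S$ are in $F$, so rules 1–3 give $\mathit{out}_\Lambda\in F$. These points include every color occurring on $\Lambda$, so rule 4 gives $\Lambda\subseteq F$. By induction on $j$, $F$ contains the grid. Every wire of $C$ is on when all inputs are on, so $F$ contains the other nodes too.

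Now suppose $\phi$ is unsatisfiable, and let $A$ be a set of fewer than $B^t/M$ nodes. We use the polynomial argument of Balister et al. (2018). Let $A'$ consist of the grid points in $A$, together with all points of each line $\Lambda$ for which $A$ contains some $g_\Lambda$. Then $|A'|<B^t$. By counting dimensions, there is a nonzero real polynomial in $t$ variables, of degree less than $B$ in each, which vanishes on $A'$. Let $V$ be its zero set in the grid.

Since $M\ge B$, the set $V$ is not the whole grid. Moreover, each line either lies inside $V$ or meets it in fewer than $B$ points. Put

$$F=\{o\}\cup V\cup\{g_\Lambda:\ \text{wire } g \text{ is on when } C \text{ has input } V\cap\Lambda\}.$$

This set contains $A$: if $g_\Lambda\in A$, then $\Lambda\subseteq V$ and all wires are on. It is closed under rules 1–3 by definition. It is closed under rule 4 because, by Lemma 3, $\mathit{out}_\Lambda\in F$ implies $|V\cap\Lambda|\ge B$, and hence $\Lambda\subseteq V$. So $A$ does not generate the system.

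Every generating set therefore has size at least

$$B^t/M\ge B^{(1-\alpha)t}\ge N^{(1-\alpha)/(1+3\alpha)}\ge N^{1-\eta}.\qquad∎$$

### 3.3 The final step

It remains to express rules as dependences among bits.

**Example 2.** We might represent $(a,b\to v)$ by $X_v=X_a\oplus X_b$. But then $X_v$ and $X_b$ determine $X_a$, so the rule can be run backwards. Furthermore, several rules for the same node impose several equations, which may create unintended dependences or force variables to be constant. ∎

Instead, all nodes of one color will carry the same information, a random bivariate polynomial, recorded at different points. A rule will be a long calculation which translates one record into another. Its intermediate results will be masked by a bit belonging to the second premise. These devices are borrowed from secret sharing and private circuits (Ben-Or, Goldwasser and Wigderson, 1988; Ishai, Sahai and Wagner, 2003).

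**Lemma 5.** *Given a rule system of size $N$ with $\kappa$ colors, and an integer $k\ge1$, let $d=4k+4$ and $e=\lceil\log Nd\rceil$. In time polynomial in $N$ and $k$ one can construct a linear distribution $D$ on $n$ variables, each a fair coin, with $N\le n\le4Nd^3e^2$ and $H(D)=\kappa d^2e$, such that:*

*(a) if some generating set has exactly one node of each color, a 2-net represents $D$ exactly;*

*(b) if some $k$-net has cost $L$, there is a generating set of size at most $3L$.*

We give the construction first. Let $\mathbb F$ be the field with $2^e$ elements. Fix a basis over $\mathbb F_2$, so that each element has $e$ *bits*. Assign pairwise disjoint sets $P_v\subseteq\mathbb F$ of size $d$ to the nodes.

Each color gets its own copy of the plane $\mathbb F^2$ and its own polynomial over $\mathbb F$, of degree less than $d$ in each of two variables. The $\kappa d^2e$ bits of all the coefficients are the independent coins. For a point $p$ in any of the planes, $R(p)$ denotes the value at $p$ of that plane's polynomial. Each bit of $R(p)$ is a linear form in the coins.

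*Node variables.* Node $v$ has one variable for each bit of $R(p)$, for each $p\in P_v\times P_v$ in the plane of its color. By interpolation, these $d^2e$ bits are independent and determine the polynomial.

*Rule variables.* For a rule $(a,b\to v)$, fix a point $z\in P_b\times P_b$ in the plane of $b$, and let $Z$ be the first bit of $R(z)$. The rule works in the common plane of $a$ and $v$, in two phases.

1. Each $q\in P_v\times P_a$ is a *target*. Its *sources* are the $d$ points of $P_a\times P_a$ on the horizontal line through $q$.
2. Each $q\in P_v\times P_v$ is a target. Its sources are the $d$ points of $P_v\times P_a$ on the vertical line through $q$.

If $q$ has sources $p_1,\dots,p_d$, then $R(q)$ is a fixed $\mathbb F$-linear combination of $R(p_1),\dots,R(p_d)$. So each bit $Y$ of $R(q)$ is a sum $Y_1+\dots+Y_w$ of $w\le de$ distinct bits of these values. List them with the bits from $p_1$ first, then those from $p_2$, and so on. For every target $q$ and every bit $Y$ of $R(q)$, introduce the new variables

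$$Z+Y_1,\quad Z+Y_1+Y_2,\quad\dots,\quad Z+Y_1+\dots+Y_w,\quad Y. \tag{2}$$

Different variables are allowed to have the same form. A rule contributes at most $2d^2e(de+1)\le4d^3e^2$ variables, which gives the bounds on $n$. The node variables determine all the coins, so $H(D)=\kappa d^2e$.

*Supports.* For each variable we fix an expression

$$X=\sum_{p\in S}\lambda_p(R(p)),$$

in which every $\lambda_p:\mathbb F\to\mathbb F_2$ is a nonzero $\mathbb F_2$-linear map, and we call $S$ the *support* of $X$. A node variable, or the last variable in (2), has a single point as its support. For $Z+Y_1+\dots+Y_i$, suppose $Y_i$ comes from $p_j$. If $j\le d/2$, use the expression as written. Otherwise use the equal expression $Z+Y+Y_{i+1}+\dots+Y_w$.

Since $a,b,v$ are distinct, the points $z,q,p_1,\dots,p_d$ are distinct, and nothing cancels in these expressions. In particular, the support of a masked sum contains $z$. Every support is nonempty and has at most $d/2+2=2k+4$ points.

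**Lemma 6.** *Consider at most $2k$ horizontal or vertical lines, in any of the planes. If the support of a variable $X$ has a point $p$ on none of these lines, then some outcome of the coins makes $R$ vanish on all the lines and makes $X=1$.*

*Proof.* Set the polynomials of the other planes to zero. In the plane of $p$, multiply together the linear polynomials that define the given lines there. For each other support point $(x',y')$ in this plane, also multiply by one of $x-x'$ and $y-y'$ that is nonzero at $p$.

The product has degree at most $2k+(2k+3)<d$. It vanishes on the lines and at the other support points, but not at $p$. Scale it so that $\lambda_p(R(p))=1$. ∎

Taking no lines at all, we see that every variable is a nonzero form, and hence a fair coin.

*Proof of Lemma 5.* (a) Give no parents to the node variables of the generating set. There is one such node per color, so these variables are independent fair coins which determine all the others.

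Now repeatedly take an unprocessed rule $(a,b\to v)$ for which the node variables of $a$ and $b$ have been placed in the net. Place its variables in the order (2), first for phase 1 and then for phase 2. Each is the sum of two variables already placed. If the node variables of $v$ have not yet been placed, add them as copies of the outputs of phase 2.

When this process stops, the nodes whose variables have been placed form a closed set, which must be the set of all nodes. So every rule has been processed, and we have a 2-net whose distribution is $D$.

(b) Consider a $k$-net with $L$ fresh variables. For each fresh variable, put into a set $A$ the node it belongs to, or the three nodes of the rule it belongs to. Then $|A|\le3L$. Let $F$ be any closed superset of $A$. We will show that $F$ contains every node.

For each $u\in F$, *mark* the vertical lines $x=\xi$ and the horizontal lines $y=\xi$, for all $\xi\in P_u$, in the plane of $u$. The sets $P_u$ are disjoint. So for nodes $u,u'$ of the same color, and in the plane of that color,

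$$\text{a point of } P_u\times P_{u'} \text{ is on a marked line}\iff u\in F\ \text{ or }\ u'\in F. \tag{3}$$

Call a variable *covered* if every point of its support is on a marked line. All fresh variables are covered, by the choice of $A$.

We claim that *the support of a covered variable lies within two marked lines.* This is clear if the support has at most two points. Otherwise the variable is a masked sum for some rule $(a,b\to v)$, and its support contains $z$ and at least one source. Since $z$ is on a marked line, (3) gives $b\in F$. The rest of the support lies on the line through the target and its sources, so it is enough to show that this line is marked.

- In phase 1, the source is in $P_a\times P_a$. So $a\in F$, and the horizontal line is marked.
- In phase 2, the source is in $P_v\times P_a$. So $v\in F$ or $a\in F$. In the latter case $v\in F$ as well, because $b\in F$ and $F$ is closed. Thus the vertical line is marked.

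This proves the claim.

Now go through the variables in a topological order of the net. Suppose $X$ is not fresh and its parents are covered. By the claim, their supports lie within at most $2k$ marked lines. Whenever $R$ vanishes on these lines, all the parents are zero, and so $X$ is zero. By Lemma 6, the support of $X$ lies within these lines, and $X$ is covered.

Hence every variable is covered. Applying (3) to the node variables shows that every node is in $F$. ∎

*Proof of Theorem 2.* Apply Theorem 4 with $\eta=\epsilon/10$, and then Lemma 5 with $k=\lceil N^{\epsilon/4}\rceil$. For large $N$ we have $N\le n\le N^{1+4\epsilon/5}\le N^{6/5}$. Therefore $n^{\epsilon/5}\le k$, and

$$H(D)\le N^{\epsilon/10}d^2e\le N^\epsilon\le n^\epsilon.$$

Part (a) follows from Lemma 5(a). If $\phi$ is unsatisfiable, Lemma 5(b) shows that every $k$-net has cost at least

$$\tfrac13N^{1-\epsilon/10}\ \ge\ N^{1-\epsilon/5}\ \ge\ N^{(1+4\epsilon/5)(1-\epsilon)}\ \ge\ n^{1-\epsilon}.\qquad∎$$

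**Remark.** Some limit on indegree is needed in Theorem 2(b). Gaussian elimination finds at most $n^\epsilon$ variables which span all the others, and these can serve as everyone else's parents. The resulting net is exact, although its tables are too large to write out.

## 4 Learning from samples

We now pass from a distribution given by linear forms to one given by data.

**Theorem 7.** *Fix $0<\epsilon<1/2$ and $c\ge1$. Given a list of samples in $\{0,1\}^n$, it is NP-hard to distinguish the case in which some 2-net has cost at most $n^\epsilon$ from the case in which every net of indegree at most $c\log n$ has cost at least $n^{1-\epsilon}$. Consequently, for all fixed $k\ge2$ and $\epsilon>0$, it is NP-hard to approximate BN($k$) within a factor $n^{1-\epsilon}$.*

*Proof.* Apply Theorem 2 with $\epsilon/2$. The construction uses at most $n$ coins. Let $\beta=n^{-c}/2$. In time polynomial in $n$ and $1/\beta$ one can construct a list of outcomes of these coins on which $|\mathbb E(-1)^f|\le\beta$ for every nonzero linear form $f$ (Alon, Goldreich, Håstad and Peralta, 1992). Our samples are the values of $X_1,\dots,X_n$ on these outcomes.

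Every linear relation among the variables holds in every sample. So in the satisfiable case the 2-net still has cost at most $n^{\epsilon/2}$.

Next, suppose $X$ is fresh with parents $\Pi$, where $|\Pi|\le c\log n$. For each configuration $\pi$, the function $(-1)^X\mathbf 1[\Pi=\pi]$ is an average of terms $\pm(-1)^{X+f}$, with $f$ in the span of $\Pi$. Its empirical mean therefore has absolute value at most $\beta$. Let $b_\pi$ be the empirical mean of $(-1)^X$ given $\Pi=\pi$. By concavity, $H(X\mid\Pi=\pi)\ge1-|b_\pi|$, so

$$H(X\mid\Pi)\ge1-\sum_\pi\Pr(\pi)\,|b_\pi|\ge1-2^{|\Pi|}\beta\ge\tfrac12.$$

In the unsatisfiable case, every permitted net thus has empirical cost at least $n^{1-\epsilon/2}/2\ge n^{1-\epsilon}$. The last statement follows by using $\epsilon/3$ in place of $\epsilon$. ∎

Because Theorem 2(a) is exact, the hardness survives when the model is correctly specified.

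**Theorem 8.** *Fix $0<\epsilon\le1/4$. Suppose a randomized algorithm runs in time polynomial in $n$ and, given independent samples from any distribution $D$ on $\{0,1\}^n$ represented by a 2-net, outputs with probability at least $1/2$ a net $Q$ of indegree at most $n^{\epsilon/5}$ such that*

$$\mathrm{KL}(D\,\|\,Q)\le\tfrac12n^{1-\epsilon}\qquad\text{or}\qquad d_{\mathrm{TV}}(D,Q)\le\tfrac13.$$

*Then RP = NP.*

A polynomial-time algorithm that writes out its tables can use only $O(\log n)$ parents per node, so it meets the indegree condition automatically.

*Proof.* Let $D$ come from Theorem 2. We first show that if the graph of $Q$ has cost $L\ge n^{1-\epsilon}$, then $Q$ meets neither accuracy condition. For the first,

$$\mathrm{KL}(D\,\|\,Q)\ge L-H(D)\ge n^{1-\epsilon}-n^\epsilon>\tfrac12n^{1-\epsilon}.$$

For the second, draw a point from $D$. Let $J$ count the fresh variables whose values get conditional probability at most $1/2$ under $Q$, given their parents. Each fresh variable is counted with probability at least $1/2$. Thus $\mathbb EJ\ge L/2$, and since $J\le L$, we get $\Pr(J\ge L/10)\ge2/5$. The support of $D$ has at most $2^{n^\epsilon}$ points, so those with $J\ge L/10$ have total $Q$-probability at most $2^{n^\epsilon-L/10}=o(1)$. Hence $d_{\mathrm{TV}}(D,Q)>1/3$ for large $n$.

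To decide $\phi$, run the learner for its allotted time on samples from $D$. Accept if it returns an acyclic graph of indegree at most $n^{\epsilon/5}$ with fewer than $n^{1-\epsilon}$ fresh variables. A satisfiable formula is accepted with probability at least $1/2$, and an unsatisfiable one never is. ∎

In practice an indegree limit is often replaced by a score that discourages large parent sets. We write such scores as sums of nonnegative terms, one for each *family* $(X_i,\Pi_i)$, to be minimized. With $m$ samples, the BIC term is

$$mH(X_i\mid\Pi_i)+2^{|\Pi_i|-1}\log m,$$

where the entropy is empirical. The Bayesian term is the negative logarithm of the marginal likelihood under independent $\mathrm{Beta}(a,a)$ priors on the rows of the table, where $a>0$ depends only on $|\Pi_i|$. This covers K2, and BDeu with any fixed equivalent sample size.

**Theorem 9.** *Fix one of these scores and $\epsilon>0$. Unless RP = NP, no polynomial-time algorithm finds, for all binary data, a graph whose score is within a factor $n^{1-\epsilon}$ of the minimum over all acyclic graphs.*

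*Proof.* We may assume $\epsilon\le3/4$. Apply Theorem 2 with $\delta=\epsilon/3$, and draw $m=n^2$ independent samples. Call a family $(X,\Pi)$ *cheap* if $X$ lies in the span of $\Pi$ and this span has dimension at most $n^{\delta/5}$. Call it *expensive* otherwise.

Given a graph, shrink the parent set of each cheap family to a basis, and delete the parents of each expensive family. The result has indegree at most $n^{\delta/5}$, and its cost is the number of expensive families. So if $\phi$ is unsatisfiable, every graph has at least $n^{1-\delta}$ expensive families.

The Bayesian term is the total log-loss incurred by predicting $X$ in each sample from its parents and the earlier samples. For an expensive family, each sample loses at least one bit with probability at least $1/2$, whatever the earlier samples were. There are two cases.

- If $X$ is outside the span of $\Pi$, it is a fair coin independent of the prediction.
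- If the span has dimension greater than $n^{\delta/5}$, the parent configuration is new with probability at least $1-m2^{-n^{\delta/5}}\ge1/2$. The prediction is then uniform.

The number of such samples stochastically dominates a $\mathrm{Binomial}(m,1/2)$ variable. So the term is at least $m/4$, except with probability $\exp(-m/8)$. There are at most $n2^n$ families, so with probability $1-o(1)$ this holds for all the expensive ones.

When $a=1/2$, the Bayesian term is at most $mH(X\mid\Pi)+2^{|\Pi|}(\frac12\log m+1)$ (Krichevsky and Trofimov, 1981; Willems, Shtarkov and Tjalkens, 1995). This is at most twice the BIC term. Thus, for any one of our scores, with probability $1-o(1)$ every expensive family contributes at least $m/8$.

Now suppose $\phi$ is satisfiable. A family with at most two parents has score at most $mH(X\mid\Pi)+O(\log m)$, so the 2-net has score at most $mn^\delta+O(n\log m)\le2mn^\delta$. An $n^{1-\epsilon}$-approximation has score at most $2mn^{1-2\delta}$. With probability $1-o(1)$ it therefore has at most $16n^{1-2\delta}<n^{1-\delta}$ expensive families. Counting these families decides $\phi$ with one-sided error. ∎

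## 5 Directions for further work

Polytrees can be approximated within a logarithmic factor, while for general 2-nets the best exponent is the trivial one unless P = NP. Our nets have variables with very many children. What factor is achievable when outdegree is bounded as well?

Our distributions contain deterministic relations. Some near-determinism is unavoidable for a gap this large: if every variable keeps $\gamma$ bits of entropy given all the others, the empty graph is within a factor $1/\gamma$ of optimal. This observation says little about divergence, however. Does a version of Theorem 8 hold when all conditional probabilities are bounded away from zero?

Finally, our results concern learners that output nets of limited indegree, or that optimize the usual scores. The hard distributions themselves can be learned by linear algebra. Can every 2-net be learned efficiently by an algorithm that is free to choose its own representation?
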